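# Arbitrarily slow convergence of control parametrization under a continuous inequality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control parametrization is known to converge for optimal control problems with a continuous inequality constraint when each optimal control is the endpoint of a segment of strictly feasible controls. We show that this hypothesis yields no rate of convergence, even for polynomial data. We construct one bilinear system with bounded controls, a linear cost, and one linear state constraint. A suitable initial state makes the cost error of the best feasible $p$-piece control eventually exceed any prescribed sequence tending to zero, although the segment hypothesis holds and the optimal control is unique and smooth. We then consider problems with rational polynomial data that satisfy the same hypothesis, allowing the control to appear in the constraint. Their optimal costs are exactly the upper semicomputable real numbers. In one such problem, the error eventually exceeds every computable nonincreasing sequence tending to zero.

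*Key words:* Optimal control, Control parametrization, Constraints, Lower bounds, Computability.

## 1 Introduction

Control parametrization replaces the control by a step function with $p$ pieces, whose heights and switching times are then optimized. Teo & Jennings (1989) proved convergence of such a method under continuous constraints on the state. Loxton, Teo, Rehbock, & Yiu (2009) extended the theory to constraints that also contain the control. Their main hypothesis is that every optimal control is the endpoint of a segment of strictly feasible controls. They prove that the suboptimal costs converge to the minimum cost, and recommend increasing $p$ until the cost changes little. It is natural to ask whether their theorem can be supplemented by an error estimate.

Error estimates for discretizations of constrained problems are available under second-order optimality conditions and regularity of the active constraints (Dontchev, Hager, & Malanowski (2000), Bonnans & Festa (2017)). For polynomial data, one might hope that the segment hypothesis alone is enough. At each time, the constraint is then an analytic function of the segment parameter that can vanish only at the endpoint. This suggests an algebraic rate. Such a rate does hold when both ends of the segment are piecewise analytic (Theorem 6.3).

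The negative results known to us concern other settings. Augier, Korda, & Rios-Zertuche (2025) construct relaxation gaps under smooth state constraints. Bondar & Pechen (2020) prove undecidability for quantum control with a finite set of controls and an unrestricted number of steps. Bournez & Pouly (2020) show that the solutions of one polynomial differential equation can follow any continuous function over unbounded time. Unbounded time can also be compressed into a finite interval (see Bournez & Campagnolo (2008)). However, the compressed equation is singular, and imposing it as a constraint leaves no strictly feasible control.

In this paper, we overcome this obstacle. We introduce a constraint that is loose at most times but has a bottleneck through which every feasible trajectory must pass. At the bottleneck, it tests whether the whole past of the trajectory has followed a given differential equation. Along the segment of strictly feasible controls, the bottleneck moves and narrows, but it closes only at the optimal control.

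This construction gives two main results, both under the full hypotheses of Loxton et al. (2009). First, convergence can be arbitrarily slow for a fixed bilinear system with one linear state constraint (Theorem 6.1). The bound also applies to feasible spline and polynomial controls. Second, for rational polynomial data, the possible optimal costs are exactly the upper semicomputable numbers (Theorem 6.2). Thus, convergence from above, which is what control parametrization provides, is all that an algorithm can guarantee in this class. These numbers are realized with bilinear dynamics and a constraint on the state and the control.

## 2 Problem formulation

Consider the system

$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,1],\qquad x(0)=x^0\in\mathbb R^n, \tag{2.1}$$

and the constraint

$$h(x(t),u(t))\ge0\quad\text{for almost all }t\in[0,1]. \tag{2.2}$$

An *admissible control* is a piecewise continuous function with values in a compact box $\Upsilon\subset\mathbb R^r$. It is *feasible* if (2.2) holds, and *strictly feasible* if the essential infimum of $h(x(t),u(t))$ is positive. When measurable controls are allowed, we say so. Controls that agree almost everywhere are identified.

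**Problem P.** Minimize $J(u):=\Phi(x(1))$ over the feasible controls.

**Assumption 2.1.** The functions $f$, $h$, and $\Phi$ are continuously differentiable, and $\|f(x,u)\|/(1+\|x\|)$ is bounded on $\mathbb R^n\times\Upsilon$.

**Assumption 2.2.** An optimal control exists. For every optimal control $u^*$, there is an admissible control $\bar u$ such that $\omega\bar u+(1-\omega)u^*$ is strictly feasible for all $\omega\in(0,1]$.

Let $J^*$ be the optimal cost. Let $J_p^*$ be the infimum of $J$ over feasible step controls with at most $p$ pieces, the heights and switching times being free. We put $J_p^*=+\infty$ if there is no such control. The next result is Theorem 6.2 of Loxton et al. (2009); its second assertion is inequalities (6.8) and (6.11) of their proof.

**Theorem 2.1.** Under Assumptions 2.1 and 2.2, $J_p^*\to J^*$. Moreover, there are strictly feasible step controls with cost arbitrarily close to $J^*$.

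Problem P is called *bilinear* if $f(x,u)=(A_0+\sum_i u_iA_i)x$. It is called *rational* if $f$, $h$, and $\Phi$ are polynomials with rational coefficients, and $x^0$ and the vertices of $\Upsilon$ are rational.

A real number is *upper semicomputable* if an algorithm can enumerate the rationals greater than it. It is *lower semicomputable* if its negative is upper semicomputable, and *computable* if it is both. A *rate* is a sequence of positive numbers tending to zero. A *computable rate* is a nonincreasing rate whose terms are rationals produced by an algorithm.

Finally, a scalar function *changes sign fewer than $p$ times* if $[0,1]$ can be divided into $p$ intervals on each of which it is nonnegative almost everywhere or nonpositive almost everywhere.

## 3 Slowly converging differential equations

Let $F$ be a polynomial vector field with rational coefficients. A function on $[0,\infty)$ is *generated* by $F$ if it is the first component of a solution of $X'=F(X)$ on $[0,\infty)$. It is *rationally generated* if, in addition, $X(0)$ is rational. A *profile* is a nondecreasing generated function $g$ with $g(0)=0$ whose limit $\beta$ lies in $[1/4,1/2]$.

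The proof of the following lemma involves no control theory and is given in the Appendix.

**Lemma 3.1.**

(i) There is one vector field $F$ that generates, for every rate $\{\varepsilon_p\}$, a profile with limit $1/2$ such that
$$1/2-g(\log(1+10p))\ge2\varepsilon_p\quad\text{for all large }p. \tag{3.1}$$

(ii) For every computable rate, there is a rationally generated profile with limit $1/2$ that satisfies (3.1).

(iii) Every lower semicomputable $\beta\in[1/4,1/2]$ is the limit of a rationally generated profile.

We next make the solution bounded by a change of time and variables. This is a standard device; see Chen & Huang (2026) for a recent treatment. We also attach a plane spiral whose motion records the growth of $g$. For $\eta,w\in\mathbb R^4$, define

$$M(\eta,w):=w_3^2+w_4^2-\tfrac94\eta_2w_2^2-(w_1-\tfrac12w_2)^2. \tag{3.2}$$

**Lemma 3.2.** Let $F$ generate a profile $g$ with limit $\beta$, and put $V:=1/2-\beta$. There are a polynomial vector field $P$ with rational coefficients, depending only on $F$, and a solution $y:[0,\infty)\to[-1,1]^d$ of $y'=P(y)$ such that:

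(a) $y_1(0)=1$, $y_1(s)\to V$, and $y_1(s)-V\ge\max\{e^{-s}/2,\ \beta-g(\log(1+s))\}$;

(b) $y_1'\le-\frac13(1+s)^{-5/3}$, $y_2'\le0$, and $|y_i'|\le3|y_1'|$ for $i=2,3,4$;

(c) $y_2(s)\to0$, $y_3^2+y_4^2=y_2^3$, and $M((y_1,\dots,y_4),(y_1',\dots,y_4'))=0$;

(d) $y_5(s)=\cos s$.

If $g$ is rationally generated, then $y(0)$ is rational.

*Proof.* Let $X'=F(X)$ with $X_1=g$, and let $k\ge\deg F$ be a positive integer. Define $\theta(s)$ by

$$\int_0^{\theta(s)}(1+\|X(\theta)\|^2)^k\,d\theta=\log(1+s).$$

Then $\theta(s)\le\log(1+s)$ and $\theta(s)\to\infty$. Put

$$\nu:=(1+s)^{-1/3},\qquad \lambda:=(1+\|X(\theta(s))\|^2)^{-1},\qquad Z:=\lambda X(\theta(s)).$$

The vector $G:=\lambda^kF(Z/\lambda)$ is polynomial in $(\lambda,Z)$, and $\frac{d}{ds}X(\theta(s))=\nu^3G$. In particular, $G_1\ge0$ along the solution. Let $\psi(s):=\int_0^sG_1$ and

$$y:=\Big(\tfrac12(1+\nu^2)-g(\theta(s)),\ \nu^2,\ \nu^3\cos\psi,\ \nu^3\sin\psi,\ \cos s,\ \sin s,\ \nu,\ \lambda,\ Z\Big).$$

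All components lie in $[-1,1]$, and they satisfy

$$\begin{aligned}
y_1'&=-\tfrac13\nu^5-\nu^3G_1, & y_2'&=-\tfrac23\nu^5,\\
y_3'&=-\nu^3y_3-G_1y_4, & y_4'&=-\nu^3y_4+G_1y_3,\\
y_5'&=-y_6,\qquad y_6'=y_5, & \nu'&=-\tfrac13\nu^4,\\
\lambda'&=-2\nu^3\lambda\,Z^{\top}G, & Z'&=\nu^3\big(\lambda G-2(Z^{\top}G)Z\big).
\end{aligned}$$

These equations define $P$. Part (a) follows from $y_1-V=\nu^2/2+\beta-g(\theta(s))$ and $\nu^2\ge e^{-s}$. Parts (b) and (c) follow from the equations and the identities

$$(y_3')^2+(y_4')^2=\nu^{12}+(\nu^3G_1)^2,\qquad \tfrac94y_2(y_2')^2=\nu^{12},\qquad y_1'-\tfrac12y_2'=-\nu^3G_1.$$

The remaining assertions are immediate. $\square$

## 4 Transforming the equation into a control problem

Fix $P$, $y$, and $V$ as in Lemma 3.2. Put $B(y):=P(y)-2y$ and $\tilde B(y):=B'(y)P(y)-B(y)$, where $B'$ is the Jacobian. Choose positive integers $D$, $L$, and $K$ such that $D\ge\deg P$, the number $L$ is a Lipschitz constant of $P$ on $[-2,2]^d$, and

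$$K\ge12\Big(1+\max_{[-1,1]^d}\|\tilde B\|\Big).$$

Set $N:=4D+2L+5$ and $\delta:=2^{-20}K^{-2}$. These constants depend only on $P$, and $N$ is odd.

We define two problems, indexed by $m\in\{1,4\}$. The case $m=1$ is used only when $V=0$. The states are $\tau,\rho,z,E\in\mathbb R$, $\chi,\xi\in\mathbb R^d$, and $\eta\in\mathbb R^m$. The controls are $v,a\in\mathbb R$, $\zeta\in\mathbb R^d$, and $w\in\mathbb R^m$, with bounds

$$0\le v\le K,\qquad 0\le a\le6K,\qquad |\zeta_i|\le K,\qquad |w_i|\le K,\qquad w_i\le0\ \text{ for }i\le\min\{2,m\}.$$

Let $\Pi$ be the projection onto the first $m$ coordinates, and define the polynomial

$$R:=\rho^{2D}\big(\xi/\rho+2\chi/\rho^2-P(\chi/\rho^2)\big).$$

For $m=1$, put $S:=\eta_1-\tau^2$ and $M:=0$. For $m=4$, put $S:=\eta_3^2+\eta_4^2-\eta_2^3$ and let $M$ be given by (3.2). The dynamics are

$$\begin{gathered}
\dot\tau=-1,\quad \dot\rho=-v,\quad \dot\xi=\zeta,\quad \dot\eta=w,\quad \dot\chi=v\xi,\quad \dot z=\rho^2a,\\
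\dot E=\|R\|^2+\|\rho^2\eta-\Pi\chi\|^2+S^2.
\end{gathered} \tag{4.1}$$

At $t=0$, we take $\tau=\rho=1$, $z=E=0$, $\chi=y(0)$, $\xi=B(y(0))$, and $\eta=\Pi y(0)$. Writing $q:=\eta_1-z$, we impose the constraint

$$h:=q^4(2\tau-q)+\delta\rho^N-E-\|\rho^2\eta-\Pi\chi\|^2-M^2\ge0. \tag{4.2}$$

**Problem $\mathrm Q^m$.** Minimize $J:=z(1)+E(1)+\rho(1)^2$ subject to (4.1), (4.2), and the control bounds.

**Remark 4.1.** The state $\chi$ is meant to equal $\rho^2y(-\log\rho)$, and $E$ accumulates any departure from this. The bottleneck is at $q=0$, where (4.2) requires $E\le\delta\rho^N$.

The dynamics (4.1) do not have linear growth. This is remedied by Carleman bilinearization (see Krener (1975)), which is exact here because the system is triangular.

**Lemma 4.1.** Problem $\mathrm Q^m$ can be written as a bilinear problem with linear cost, without changing the controls or the values of $h$ and $J$. The constraint function is then linear in the state. It is independent of the control if $m=1$, and of degree four in the control if $m=4$. All data except the initial state are rational and depend only on $P$ and $m$. The initial state is rational if $y(0)$ is.

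*Proof.* Give weight 1 to $\tau$, $\rho$, $\xi_i$, and $\eta_i$, weight 2 to $\chi_i$, and weight 3 to $z$. Give $E$ a weight exceeding that of every monomial in $\dot E$. By (4.1), the derivative of a monomial in the states is a combination of monomials of smaller weight, with coefficients affine in the control. Take as the new state all monomials, including 1, up to the largest weight occurring in $h$ and $J$. $\square$

In this form, Problem $\mathrm Q^m$ satisfies Assumption 2.1. We continue to calculate with the variables of (4.1).

## 5 Solving Problem $\mathrm Q^m$

In this section, controls may be any measurable functions satisfying the bounds. Note that $\rho$ and $\eta_1$ are nonincreasing, and that $z$ and $E$ are nondecreasing. While $\rho>0$, write $s:=-\log\rho$ and $Y:=\chi/\rho^2$.

**Lemma 5.1.** If $\rho(t)>0$ and $E(t)\le\delta\rho(t)^N$, then for all $t'\in[0,t]$,

$$\|Y(t')-y(s(t'))\|\le K E(t)^{1/2}\rho(t)^{-2D-L-1}\le2^{-10}\rho(t).$$

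*Proof.* Since $\dot s=v/\rho\ge0$, we have

$$\dot Y=\dot s\,(\xi/\rho+2Y)=\dot s\,P(Y)+v\rho^{-2D-1}R.$$

The Cauchy–Schwarz inequality gives $\int_0^tv\|R\|\le KE(t)^{1/2}$. Put $\Delta:=\|Y-y(s)\|$, so that $\Delta(0)=0$. As long as $\Delta\le1$,

$$\Delta(t')\le L\int_0^{t'}\dot s\,\Delta+KE(t)^{1/2}\rho(t)^{-2D-1}.$$

Gronwall's lemma and $e^{Ls(t)}=\rho(t)^{-L}$ give the first inequality on this range. By the choice of $N$ and $\delta$, its right-hand side is at most $2^{-10}\rho(t)^{3/2}$. Hence, $\Delta$ never reaches 1 on $[0,t]$, and both inequalities hold. $\square$

**Lemma 5.2.** Suppose that the control is feasible and that $\rho(t_2)=E(t_2)=0$. Let $t_1\le t_2$ be the first zero of $\rho$. Then:

(i) $Y=y(s)$ and $\eta=\Pi y(s)$ on $[0,t_1)$, and $\eta_1(t_1)=V$;

(ii) if $m=1$, then $t_1=1$; if $m=4$, then $\eta_2=\eta_3=\eta_4=0$ on $[t_1,t_2]$;

(iii) on $[t_1,t_2]$, $z$ is constant and $q$ vanishes either everywhere or nowhere.

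*Proof.* The three terms of $\dot E$ are continuous in time, so they vanish on $[0,t_2]$. Part (i) follows from Lemma 5.1, since $s\to\infty$ as $t\uparrow t_1$. Also, $\rho=0$ on $[t_1,t_2]$, so $z$ is constant there.

If $m=1$, then $S=0$ gives $\tau(t_1)^2=V=0$. Thus, $t_1=t_2=1$, and nothing remains to be proved.

If $m=4$, then $\eta_2(t_1)=0$, and so $\eta_2\le0$ afterwards. The equation $\eta_3^2+\eta_4^2=\eta_2^3$ now gives (ii). Consequently, $M=-w_1^2=-\dot q^2$ almost everywhere on $[t_1,t_2]$. There, (4.2) reads $\dot q^4\le q^4(2\tau-q)$. Hence, $|\dot q|\le C|q|$ for some constant $C$, and (iii) follows from Gronwall's lemma in both time directions. $\square$

We can now bound the cost of every feasible control from below.

**Theorem 5.1.** Every feasible measurable control satisfies $J\ge z(1)\ge V$. If $\zeta_5$ changes sign fewer than $p$ times, then

$$J-V\ge\tfrac12\big(y_1(10p)-V\big). \tag{5.1}$$

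*Proof.* The function $h+M^2$ is continuous in time, so it is nonnegative everywhere. Recall that $q(0)=1$. Let $t_0$ be the first zero of $q$, or $t_0=1$ if there is none. In either case, $q(t_0)\ge0$ and $q(t_0)\tau(t_0)=0$. Therefore,

$$q^5+E+\|\rho^2\eta-\Pi\chi\|^2\le\delta\rho^N\quad\text{at }t_0. \tag{5.2}$$

Since $N$ is odd, $\rho(t_0)\ge0$.

Suppose first that $\rho(t_0)=0$. Then $q(t_0)=E(t_0)=0$. Lemma 5.2 with $t_2=t_0$ gives $q(t_1)=0$, and hence $z(1)\ge z(t_1)=V$.

Suppose next that $\rho(t_0)>0$. At $t_0$, inequality (5.2) and Lemma 5.1 give

$$q\le\rho/16,\qquad |\eta_1-Y_1|\le2^{-10}\rho,\qquad |Y_1-y_1(s)|\le2^{-10}\rho.$$

Thus, $z(t_0)\ge y_1(s(t_0))-\rho(t_0)/4$. By Lemma 3.2(a),

$$z(1)-V\ge\tfrac12\big(y_1(s(t_0))-V\big)>0. \tag{5.3}$$

This proves the first assertion.

Now, let $\zeta_5$ change sign fewer than $p$ times. Suppose that $s$ reaches $(p+2)\pi$ by time $t_0$, as it must in the first case. By Lemma 5.1 or 5.2, together with $y_5=\cos s$, the state $\chi_5$ has sign $(-1)^j$ when $s$ first equals $j\pi$, for $j=0,\dots,p+2$. Since $\dot\chi_5=v\xi_5$ and $v\ge0$, the state $\xi_5$ has strictly alternating signs at $p+2$ successive times. Hence, the integrals of $\zeta_5$ over $p+1$ consecutive intervals have strictly alternating signs. This is a contradiction.

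Thus, the second case holds with $s(t_0)<(p+2)\pi\le10p$. Since $y_1$ is decreasing, (5.3) implies (5.1). $\square$

**Theorem 5.2.** The minimum cost of Problem $\mathrm Q^m$ over measurable controls is $V$, and it is attained by a continuous control. If $m=1$, then the optimal control is unique, infinitely differentiable on $[0,1]$, and analytic on $[0,1)$.

*Proof.* For $t\in[0,1)$, define $s(t)$ by $y_1(s(t))=V+(1-V)\tau^2$, where $\tau=1-t$. By Lemma 3.2, $s$ is analytic, increases from 0 to $\infty$, and satisfies

$$\dot s=2(1-V)\tau/|y_1'(s)|\le6\tau(1+s)^{5/3}.$$

Set

$$v:=e^{-s}\dot s,\qquad \zeta:=v\tilde B(y(s)),\qquad w:=\dot s\,\Pi y'(s).$$

Since $e^{-s}(1+s)^{5/3}\le2$, we have $0\le v\le12\tau$. Lemma 3.2(b) gives $|w_i|\le6\tau$ and the required signs. Thus, these controls satisfy their bounds and extend continuously by zero to $t=1$. Differentiation shows that the corresponding states are

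$$\rho=e^{-s},\qquad \chi=\rho^2y(s),\qquad \xi=\rho B(y(s)),\qquad \eta=\Pi y(s).$$

Hence, $E\equiv0$, $M\equiv0$, and $\rho(1)=0$.

Let $a$ be the constant $V/\int_0^1\rho^2$. Since $1/3=\int_0^1\rho^2v\le K\int_0^1\rho^2$, it lies in $[0,6K]$. The function $z$ is concave and $z(1)=V$, so $z(t)\ge Vt$. Therefore, $q\le V\tau+(1-V)\tau^2\le\tau$, and (4.2) holds. The cost is $V$, which is minimal by Theorem 5.1.

Now, let $m=1$. Every optimal control has $z(1)=E(1)=\rho(1)=0$. By Lemma 5.2 and $S=0$, we have $\rho>0$ and $y_1(s(t))=\tau^2$ on $[0,1)$. This determines $\rho$, $\chi$, and $\eta$, and $R=0$ determines $\xi$. Also, $z\equiv0$ forces $a=0$. Thus, the optimal control is unique.

Its components $a=0$ and $w=-2\tau$ are smooth. The other components have the form $e^{-s}\Psi(\tau,y(s))/P_1(y(s))^j$, where $\Psi$ is a polynomial and $j\ge0$. Since $\dot s=-2\tau/P_1(y(s))$, all their time derivatives have this form too. By Lemma 3.2(b), each such expression is $O(e^{-s}(1+s)^{5j/3})$ and tends to zero as $t\uparrow1$. Hence, the control is smooth on $[0,1]$. $\square$

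**Theorem 5.3.** Problem $\mathrm Q^m$ satisfies Assumption 2.2.

*Proof.* Let $u^*$ be any optimal control. By Theorems 5.1 and 5.2, $z(1)=V$ and $E(1)=\rho(1)=0$. In particular, $\rho\ge0$ throughout. Apply Lemma 5.2 with $t_2=1$. Since $z(t_1)=V=\eta_1(t_1)$, we have $q=0$ on $[t_1,1]$. Hence, $w=0$ and $M=0$ almost everywhere there. On $[0,t_1)$, we have $w=\dot s\,\Pi y'(s)$ almost everywhere, so $M=0$ by Lemma 3.2(c) and homogeneity in $w$.

Obtain $\bar u$ from $u^*$ by replacing $a$ with the constant $6K$. Only the state $z$ changes. Denote the new values of $z$ and $q$ by $\bar z$ and $\bar q$. Since $\rho(t)\ge\max\{1-Kt,0\}$,

$$\bar z(t)\ge2\big(1-\max\{1-Kt,0\}^3\big)\ge2\min\{Kt,1\}\ge2t.$$

As $\eta_1\le1$, it follows that $\bar q<2\tau$ on $[0,1]$. As $t_1\ge1/K$, it also follows that $\bar q\le-1$ on $[t_1,1]$.

Put $q_\omega:=\omega\bar q+(1-\omega)q$. Along the control $\omega\bar u+(1-\omega)u^*$, the constraint function agrees almost everywhere with the continuous function

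$$h_\omega:=q_\omega^4(2\tau-q_\omega)+\delta\rho^N.$$

Fix $\omega\in(0,1]$ and $t\in[0,1]$. There are three cases.

- If $t\ge t_1$, then $q_\omega\le-\omega$, and so $h_\omega>0$.
- If $t<t_1$ and $q_\omega\le2\tau$, then $h_\omega\ge\delta\rho^N>0$.
- If $t<t_1$ and $q_\omega>2\tau$, then $q>q_\omega$, because $\bar q<2\tau$. The function $\sigma\mapsto\sigma^4(2\tau-\sigma)$ is strictly decreasing for $\sigma\ge2\tau$, so $h_\omega>h_0\ge0$.

Thus, $h_\omega$ has a positive minimum on $[0,1]$. $\square$

## 6 Convergence of the suboptimal costs

Our first main result shows that no rate can be added to Theorem 2.1.

**Theorem 6.1.** There are rational matrices $A_0,\dots,A_r$, rational vectors $b$ and $c$, and a rational box $\Upsilon$ with the following property. For every rate $\{\varepsilon_p\}$, there is an initial state $x^0\in\mathbb R^n$ such that the problem

$$\text{minimize }c^{\top}x(1)\quad\text{subject to}\quad \dot x=\Big(A_0+\sum_{i=1}^ru_iA_i\Big)x,\quad u(t)\in\Upsilon,\quad b^{\top}x(t)\ge0$$

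satisfies Assumptions 2.1 and 2.2, and:

(i) the optimal control is unique, infinitely differentiable on $[0,1]$, and analytic on $[0,1)$;

(ii) for all large $p$, every feasible measurable control whose first component changes sign fewer than $p$ times has cost at least $J^*+\varepsilon_p$. In particular,
$$J_p^*-J^*\ge\varepsilon_p\quad\text{for all large }p.$$

If $\{\varepsilon_p\}$ is a computable rate, then there is also a rational problem of this form with the same properties. In that case, all the data may depend on the rate.

*Proof.* Apply Lemma 3.2 to the profile of Lemma 3.1(i), for which $V=0$. Take Problem $\mathrm Q^1$ in the form given by Lemma 4.1, with $\zeta_5$ listed as the first control. Since $F$ is fixed, only the initial state depends on the rate. Theorems 5.2 and 5.3 give (i) and Assumption 2.2. For a control as in (ii), inequality (5.1), Lemma 3.2(a), and (3.1) give

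$$J-J^*\ge\tfrac12y_1(10p)\ge\tfrac12\big(1/2-g(\log(1+10p))\big)\ge\varepsilon_p$$

for all large $p$. For the last assertion, use Lemma 3.1(ii) instead. $\square$

**Remark 6.1.** Loxton et al. (2009, Remark 3.2) allow other basis functions. A piecewise polynomial with $k$ pieces of degree at most $l$ changes sign fewer than $k(l+1)$ times. Hence, the same lower bound holds for feasible controls of this kind with $p=k(l+1)$, wherever the knots are placed.

We now determine which optimal costs occur for rational data.

**Theorem 6.2.** A real number is the optimal cost of a rational problem satisfying Assumptions 2.1 and 2.2 if and only if it is upper semicomputable. The problem can be chosen bilinear, with a linear cost, with $h$ linear in the state and of degree four in the control, and with a continuous optimal control that is also optimal among measurable controls.

*Proof.* Write a given upper semicomputable number as $V+V_0$, where $V\in[0,1/4]$ and $V_0$ is rational. Then $\beta=1/2-V$ is lower semicomputable. Apply Lemmas 3.1(iii), 3.2, and 4.1 to obtain a rational Problem $\mathrm Q^4$, and add $V_0$ to its cost. The cost remains linear because the constant 1 is a state. Theorems 5.2 and 5.3 give the stated properties.

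Conversely, consider a rational problem satisfying the assumptions. A step control with heights $\sigma^i$ and switching times $0=t_0<\dots<t_p=1$ is strictly feasible exactly when

$$\min_i\ \min_{t\in[t_{i-1},t_i]}h(x(t),\sigma^i)>0.$$

This minimum and the cost depend continuously on the heights and times. When these are rational, both quantities can be computed to any accuracy by Euler's method, since Assumption 2.1 bounds all trajectories. Hence, an algorithm can enumerate the rationals that exceed the cost of some strictly feasible rational step control. By Theorem 2.1 and continuity, these are exactly the rationals greater than $J^*$. $\square$

The next result uses standard arguments. We include it to show which features of the examples are needed.

**Theorem 6.3.** Suppose that Assumptions 2.1 and 2.2 hold.

(i) Let $f$, $h$, and $\Phi$ be analytic. Suppose that some pair $u^*,\bar u$ in Assumption 2.2 is piecewise analytic, each piece being analytic up to its endpoints. Then $J_p^*-J^*=O(p^{-\gamma})$ for some $\gamma>0$.

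(ii) Let the problem be rational, with $f$ affine and $h$ concave in $u\in\Upsilon$. Suppose that $J^*$ is also the infimum over feasible measurable controls. Then $J^*$ is computable.

*Proof.* (i) Put $u^\omega:=\omega\bar u+(1-\omega)u^*$, and take a partition common to $u^*$ and $\bar u$. For each closed interval $I$ of this partition, the value $H(t,\omega)$ of $h$ along $u^\omega$ is analytic on $I\times[0,1]$ and positive for $\omega>0$. We use the Łojasiewicz inequality (Bierstone & Milman (1988, Theorem 6.4)): if $H$ and $H_1$ are analytic on a compact rectangle and $H_1$ vanishes wherever $H$ does, then $|H|\ge c|H_1|^l$ for some $c>0$ and $l\ge1$. Thus, $H\ge c\omega^l$.

Sample $u^\omega$ on a refinement of the partition with at most $p$ intervals, each of length $O(1/p)$. This changes the control and the state by $O(1/p)$ in the essential supremum norm, uniformly in $\omega$. It therefore changes $h$ and $J$ by at most $C/p$. For large $p$, the choice $\omega=(C/(cp))^{1/l}$ gives a feasible step control with cost $J^*+O(p^{-1/l})$.

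(ii) Divide $[0,1]$ and each side of $\Upsilon$ into $j$ equal parts, and let $\mathcal G_j$ be the finite set of step controls on these grids. Average $u^*$ over each time cell and round to the grid. Since $f$ is affine in $u$, the state changes by $O(1/j)$. By Jensen's inequality, there is then an integer $C$ such that every $\mathcal G_j$ contains a control with $h\ge-C/j$ and $J\le J^*+C/j$.

For each member of $\mathcal G_j$, compute $J$ and the essential infimum of $h$ to within $1/j$. Among those whose computed infimum is at least $-(C+1)/j$, let $u^j$ have the least computed cost, denoted by $l_j$. Then $l_j-(C+1)/j\le J^*$.

A subsequence of $\{u^j\}$ converges weakly in $L^2$, and its states converge uniformly to the state $x$ of the limit. The limit is feasible, since $u\mapsto\int_A h(x(t),u(t))\,dt$ is weakly upper semicontinuous for every measurable set $A$. Its cost is therefore at least $J^*$. Hence, $J^*=\sup_j\{l_j-(C+1)/j\}$, which is lower semicomputable. It is upper semicomputable by Theorem 6.2. $\square$

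**Remark 6.2.** In Theorem 6.1, the difference $\bar u-u^*$ is constant. Thus, part (i) fails if analyticity is weakened to smoothness at the single point $t=1$. Part (ii) covers pure state constraints. It shows that the control must appear in the constraint of every example in Theorem 6.2 that has the listed properties and a noncomputable optimal cost.

## 7 An example—Chaitin's number

Let $\Omega$ be the halting probability of a universal prefix-free machine (Chaitin (1975)). It is lower semicomputable and Martin-Löf random (see Downey & Hirschfeldt (2010)). In particular, if $\{I_k\}$ is a computable sequence of rational intervals of length $O(2^{-k})$, then $\Omega$ lies in only finitely many of them.

Consider the rational bilinear problem with $J^*=-\Omega$ constructed in the proof of Theorem 6.2. This single problem defeats all computable rates.

**Theorem 7.1.** For this problem, $J_p^*\to J^*$. However, for every computable rate $\{\varepsilon_p\}$, we have $J_p^*-J^*>\varepsilon_p$ for all large $p$.

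*Proof.* Convergence follows from Theorem 2.1. The numbers $c_p:=y_1(10p)+V_0$ decrease to $-\Omega$. They can be computed to any accuracy, because $y$ is a bounded solution of a rational polynomial initial value problem. By (5.1),

$$0<c_p+\Omega\le2(J_p^*-J^*).$$

Let $p_k$ be the least $p$ with $\varepsilon_p\le2^{-k}$. If $J_p^*-J^*\le\varepsilon_p$ for some $p$ with $p_k\le p<p_{k+1}$, then

$$-c_{p_{k+1}}<\Omega\le-c_{p_{k+1}}+2^{1-k}.$$

We can compute a rational interval $I_k$ of length at most $2^{2-k}$ containing this range. Hence, this happens for only finitely many $k$, and so for only finitely many $p$. $\square$

Since $\Omega$ is not computable, no algorithm can find the optimal cost of this problem to every prescribed accuracy. This holds for any discretization and any stopping test, whether or not the iterates are feasible.

## Conclusion

The segment hypothesis guarantees that control parametrization converges, but it gives no rate, even for a fixed bilinear system with a linear state constraint and a smooth optimal control. For rational polynomial data, it guarantees that the optimal cost can be computed from above, and every number with this property occurs.

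The examples have large dimension and are degenerate by design, so they say nothing about typical problems. The lower bounds on $J_p^*-J^*$ concern controls that satisfy the constraint exactly, as in Loxton et al. (2009). We have not determined whether the same behaviour can occur under Assumption 2.2 with linear dynamics.

## Appendix

**Proof of Lemma 3.1.** We use the standard closure properties of generated functions (see Bournez, Graça, & Pouly (2017)). Polynomials with rational coefficients in generated functions are generated. So are the exponential, sine, cosine, and arctangent of a generated function, and the reciprocal and square root of a positive one. In each case, one adjoins the new function, and its companion or reciprocal where needed, as additional variables. The resulting vector field depends only on the formula used. Rational initial values are preserved if the arguments of the four transcendental functions vanish at 0 and the arguments of square roots equal 1 there.

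*Step 1: Constructing a profile.* Let $\beta\in[1/4,1/2]$, and let $\phi\le\beta$ be a generated function with the following property.

(R) For each $\epsilon>0$, there is an $\ell>0$ such that $\phi\ge\beta-\epsilon$ on intervals of length $\ell$ that start at arbitrarily large times.

Define $g$ by

$$g'=\tfrac14e^{-\theta}H,\qquad H:=\exp\big(\theta^2(\phi-g-\tfrac14e^{-\theta})\big),\qquad g(0)=0.$$

The function $g+e^{-\theta}/4$ starts at $1/4$, and its derivative is nonpositive wherever it is at least $\phi$. Hence, the increasing function $g$ exists on $[0,\infty)$ and satisfies

$$g(\theta)\le\max\Big\{\tfrac14,\ \max_{[0,\theta]}\phi\Big\}\le\beta. \tag{A.1}$$

Suppose that $g\le\beta-3\epsilon$ throughout, for some $\epsilon>0$. Then $g'\ge\frac14\exp(\epsilon\theta^2-\theta)$ on all sufficiently late intervals in (R), which contradicts (A.1). Thus, $g\to\beta$.

Adjoining $\theta$, $e^{-\theta}$, $g$, and $H$ to the system for $\phi$ gives a polynomial system, with $H(0)=1$. So $g$ is a profile, and it is rationally generated if $\phi$ is.

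*Step 2: Part (i).* We use two frequencies with interlaced rational approximations, as in the long hitting time examples of Galatolo & Peterlongo (2010). Let

$$\phi(\theta):=\tfrac12-\sin^2\theta-\cos^2(\alpha_1\theta)-\cos^2(\alpha_2\theta).$$

Treating $\alpha_1$ and $\alpha_2$ as constant variables makes the vector field independent of them. We take

$$\alpha_1:=\sum_{j\text{ odd}}1/b_j,\qquad \alpha_2:=\sum_{j\text{ even}}1/b_j,\qquad T_j:=\frac{b_{j+2}}{4b_j},$$

where the $b_j$ are powers of 3 chosen as follows. Start with $b_1=3$ and $b_2=9$. For $j\ge2$, choose $b_{j+1}\ge jb_j$ so large that

$$\log(1+10p)>T_{j-1}\quad\Longrightarrow\quad2\varepsilon_p\le1/(16b_j^2). \tag{A.2}$$

The numbers $1,\alpha_1,\alpha_2$ are linearly independent over $\mathbb Q$. Indeed, suppose that $k_0+k_1\alpha_1+k_2\alpha_2=0$ with integer coefficients. Put $\mu_i=k_1$ for odd $i$ and $\mu_i=k_2$ for even $i$. Then $b_j\sum_{i>j}\mu_i/b_i$ is an integer that tends to zero. It therefore vanishes for all large $j$, which forces $k_1=k_2=0$. By Kronecker's theorem, every forward orbit of a linear torus flow with rationally independent frequencies is dense. Since $\phi$ is Lipschitz, (R) holds with $\beta=1/2$.

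Fix $j$. One of the two frequencies, say $\alpha$, satisfies $|\alpha-k/b_j|\le2/b_{j+2}$ for an integer $k\in[0,b_j]$. Let $\theta\in[0,T_j]$, and let $l\pi$ be a nearest multiple of $\pi$. Since $b_j$ is odd, $|\cos(kl\pi/b_j)|\ge1/b_j$. Also,

$$|\alpha\theta-kl\pi/b_j|\le\frac1{2b_j}+\frac\pi2|\sin\theta|.$$

Hence, $|\cos\alpha\theta|+\frac\pi2|\sin\theta|\ge1/(2b_j)$. The Cauchy–Schwarz inequality gives $\cos^2\alpha\theta+\sin^2\theta\ge1/(16b_j^2)$. By (A.1),

$$1/2-g\ge1/(16b_j^2)\quad\text{on }[0,T_j]. \tag{A.3}$$

Note that $T_j\to\infty$. If $\log(1+10p)>T_1$, let $j$ be the least index with $\log(1+10p)\le T_j$. Then (A.2) and (A.3) give (3.1).

*Step 3: Searching an enumerable set.* This step adapts the method of Richardson (1968) for detecting integer zeros with real functions. Put $\Lambda(U):=U_1/(1+U_2^2)$. Let $\mathcal A\subset\mathbb Z^2$ be recursively enumerable, with $\sup_{\mathcal A}\Lambda=\beta\in[1/4,1/2]$. By the Davis–Putnam–Robinson–Matiyasevich theorem (see Matiyasevich (1993)), there is an integer polynomial $\Gamma$ in $k\ge2$ variables such that $\mathcal A$ is the projection of $\{\mathbf n\in\mathbb Z^k:\Gamma(\mathbf n)=0\}$ onto the first two coordinates.

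The gradients of $\Lambda$ and $\Gamma^2$ have polynomial growth. Hence, there is an integer polynomial $W(U)\ge1+2\|U\|$ such that

$$|\Lambda(U)-\Lambda(\mathbf n)|+|\Gamma(U)^2-\Gamma(\mathbf n)^2|\le W(U)\|U-\mathbf n\|_\infty \tag{A.4}$$

whenever $\|U-\mathbf n\|_\infty\le1/2$. Note that $W\ge|\Lambda|$.

Put $\varpi(\theta):=4\arctan(1-e^{-\theta})$, so that $|\varpi-\pi|\le4e^{-\theta}$. Define

$$U_i(\theta):=\frac{\sin(\theta\varpi^i)}{\cos^2(\theta\varpi^i)+e^{-\theta}},\quad i=1,\dots,k,\qquad \Sigma(\theta):=\Big(e^{-2\theta}+\sum_{i=1}^k\sin^2(\varpi U_i)\Big)^{1/2},$$

$$\phi(\theta):=\Lambda(U)-W(U)\Gamma(U)^2-W(U)^3\Sigma.$$

Since $U(0)=0$ and $\Sigma(0)=1$, the function $\phi$ is rationally generated.

Let $\mathbf n$ be a nearest integer point to $U(\theta)$. Then $|n_2|\le e^\theta+1$, and

$$2|U_i-n_i|\le|\sin\pi U_i|\le(1+4|U_i|)\Sigma.$$

Thus, $\|U-\mathbf n\|_\infty\le W\Sigma$. If $\Gamma(\mathbf n)=0$, then (A.4) gives $\phi\le\Lambda(\mathbf n)$. If $\Gamma(\mathbf n)\ne0$, then (A.4) gives $\Gamma(U)^2+W^2\Sigma\ge1$, and so $\phi\le\Lambda(U)-W\le0$. Therefore,

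$$\phi(\theta)\le\sup\big(\{0\}\cup\{\Lambda(n_1,n_2):(n_1,n_2)\in\mathcal A,\ |n_2|\le e^\theta+1\}\big)\le\beta. \tag{A.5}$$

To verify (R), fix an integer zero $\mathbf n$ of $\Gamma$ with $\Lambda(\mathbf n)>\beta-\epsilon$. Choose $\psi_i\in(-\pi/2,\pi/2)$ with $\sin\psi_i/\cos^2\psi_i=n_i$. The numbers $\pi,\dots,\pi^k$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are times $\theta_j\to\infty$ with $\theta_j\pi^i\to\psi_i$ modulo $2\pi$ for every $i$. Moreover, $\theta(\varpi^i-\pi^i)\to0$. Hence, for any neighbourhood of $\mathbf n$, there is an $\ell>0$ such that $U$ stays in it on $[\theta_j,\theta_j+\ell]$ for all large $j$. The expression for $\phi$ tends to $\Lambda(\mathbf n)$ as $U\to\mathbf n$ and $\theta\to\infty$. This proves (R).

*Step 4: Parts (ii) and (iii).* For (iii), apply Steps 3 and 1 with $\mathcal A:=\{(n_1,n_2):\Lambda(n_1,n_2)<\beta\}$. For (ii), apply them with

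$$\mathcal A:=\big\{(n_1,n_2):n_2\ge1,\ \Lambda(n_1,n_2)\le1/2-2\varepsilon_{\lceil n_2/12\rceil}\big\},$$

for which $\beta=1/2$. If $\theta\le\log(1+10p)$, then $e^\theta+1\le12p$. Since the rate is nonincreasing, (A.5) and (A.1) give $g(\theta)\le\max\{1/4,\,1/2-2\varepsilon_p\}$. This implies (3.1). $\square$

## References

[1] Augier, N., Korda, M., & Rios-Zertuche, R. (2025). Young measure relaxation gaps for controllable systems with smooth state constraints. arXiv:2503.13776.

[2] Bierstone, E. & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 5-42.

[3] Bondar, D. I. & Pechen, A. N. (2020). Uncomputability and complexity of quantum control. *Scientific Reports*, 10, 1195.

[4] Bonnans, J. F. & Festa, A. (2017). Error estimates for the Euler discretization of an optimal control problem with first-order state constraints. *SIAM Journal on Numerical Analysis*, 55(2), 445-471.

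[5] Bournez, O. & Campagnolo, M. L. (2008). A survey on continuous time computations. In *New computational paradigms*. New York: Springer.

[6] Bournez, O., Graça, D., & Pouly, A. (2017). On the functions generated by the general purpose analog computer. *Information and Computation*, 257, 34-57.

[7] Bournez, O. & Pouly, A. (2020). A universal ordinary differential equation. *Logical Methods in Computer Science*, 16(1).

[8] Chaitin, G. J. (1975). A theory of program size formally identical to information theory. *Journal of the ACM*, 22(3), 329-340.

[9] Chen, H.-L. & Huang, X. (2026). Bounded analog complexity. arXiv:2607.12234.

[10] Dontchev, A. L., Hager, W. W., & Malanowski, K. (2000). Error bounds for Euler approximation of a state and control constrained optimal control problem. *Numerical Functional Analysis and Optimization*, 21(5-6), 653-682.

[11] Downey, R. G. & Hirschfeldt, D. R. (2010). *Algorithmic randomness and complexity*. New York: Springer.

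[12] Galatolo, S. & Peterlongo, P. (2010). Long hitting time, slow decay of correlations and arithmetical properties. *Discrete and Continuous Dynamical Systems*, 27(1), 185-204.

[13] Krener, A. J. (1975). Bilinear and nonlinear realizations of input-output maps. *SIAM Journal on Control*, 13(4), 827-834.

[14] Loxton, R. C., Teo, K. L., Rehbock, V., & Yiu, K. F. C. (2009). Optimal control problems with a continuous inequality constraint on the state and the control. *Automatica*, 45(10), 2250-2257.

[15] Matiyasevich, Y. V. (1993). *Hilbert's tenth problem*. Cambridge: MIT Press.

[16] Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33(4), 514-520.

[17] Teo, K. L. & Jennings, L. S. (1989). Nonlinear optimal control problems with continuous state inequality constraints. *Journal of Optimization Theory and Applications*, 63(1), 1-22.
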